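# Learning-Curve Comparisons in Noisy Linear Regression: Online SGD Scales Better Than GD Only Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Bartlett, Kakade, Lee and Yu showed that early-stopped *gradient descent* (GD) and online *stochastic gradient descent* (SGD) are incomparable in well-specified linear regression. Their example in favor of SGD changes with the sample size. We ask whether SGD can have the better scaling law on a *fixed* problem.

For well-specified problems with label noise, it cannot. We compare tuned GD with the best SGD stepsize schedule, assuming only a moment condition that covers all bounded kernels. First, if the true parameter has finite norm, the excess risk of GD is at most $1+o(1)$ times that of last-iterate SGD. Second, with no norm condition, the risk of GD is at most a constant times a running average of the SGD learning curve. So GD is no worse in scaling exponent or, up to a constant, in cumulative risk. SGD can lead by a diverging factor on at most half of all sample sizes on a logarithmic scale, and one half is attained. Finally, under misspecification, an SGD exponent $\beta\le1$ guarantees the GD exponent $2\beta/(2+\beta)$ and no more.

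## 1 Introduction

Gradient methods can use a sample in two ways. Full-batch GD revisits every example at every step and is regularized by stopping early. Online SGD sees each example once. In linear regression the two can be compared problem by problem.

Wu et al. (2025) carried out this comparison. They showed that GD is within a constant factor of SGD when the covariance spectrum decays fast and continuously, but that neither method dominates in general. For each sample size $n$ they build a problem with one informative direction of variance $n^{-0.9}$ and about $n^2$ uninformative ones. On it, GD has excess risk $\Omega(n^{-0.2})$ and SGD has excess risk $O(\log n/n)$.

That problem is tailored to $n$. A learner who collects more data keeps the same distribution and moves along a *learning curve*, which is what a scaling law describes. Infinitely many hard examples can be stacked inside one infinite-dimensional problem, so it is not clear that the advantage of SGD must fade. We determine how far it can persist.

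**Table 1.** Tuned learning curves $\mathsf G$ of GD and $\mathsf S$ of SGD on a fixed problem. Here $\beta(\cdot)$ is the scaling exponent.

| problem | comparison | sharpness |
|---|---|---|
| well-specified, noisy, finite norm | $\mathsf G(n)\le(1+o(1))\mathsf S(n)$ | constant $1$ attained |
| well-specified | $\sum_{n\le N}\mathsf G(n)\lesssim\sum_{n\le N}\mathsf S(n)$ | reverse fails polynomially |
| well-specified, noisy | $\beta(\mathsf G)\ge\beta(\mathsf S)$; SGD far ahead on at most half of the scales | $1/2$ attained |
| misspecified | $\beta(\mathsf G)\ge2\beta(\mathsf S)/(2+\beta(\mathsf S))$ | attained for all $\beta(\mathsf S)\in(0,1]$ |

**Contributions.** We first show that **GD is eventually as good as SGD, with constant one**, when the true parameter has finite norm. This follows from a finite-sample inequality that bounds the risk of GD by $1+\delta$ times that of SGD, plus one explicit bias term. The inequality holds in expectation and for all stepsize schedules. It needs no independence of coordinates and no condition on the spectrum or the signal-to-noise ratio.

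Second, we show that **GD dominates SGD on average over sample sizes**, even when the norm is infinite. The extra bias term is controlled by the risk of SGD at smaller sample sizes. So SGD can be far ahead only after a steep drop in its own learning curve. At bounded signal-to-noise ratio, GD also matches SGD on $m$ samples by using $O(m^{3/2})$ samples, and the exponent $3/2$ is optimal.

Third, we show that **misspecification lets SGD scale better**, and we find the exact worst-case relation between the exponents. On one problem with bounded features, labels and parameter, SGD has exponent $1$ and GD has exponent $2/3$.

**Notation.** The letter $c$ denotes an absolute constant that may change between lines, and $f\lesssim g$ means $f\le cg$. We write $\|v\|_M^2=v^\top Mv$, and $M+z$ for $M+zI$.

## 2 Preliminaries

**Linear regression.** Let $x$ take values in a separable real Hilbert space $\mathbb H$, let $y\in\mathbb R$, and assume $\mathbb E\|x\|^2+\mathbb Ey^2<\infty$. After discarding its kernel, $\Sigma=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $v[j]$ for coordinates in its eigenbasis.

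The optimal parameter is the sequence $w^*[j]=\mathbb E[y\,x[j]]/\lambda_j$. Bessel's inequality gives $\|w^*\|_\Sigma^2\le\mathbb Ey^2$, so $x^\top w^*$ exists as an $L^2$ limit. We allow $\|w^*\|=\infty$, as can happen under source conditions of order below $1/2$. The residual $\varepsilon=y-x^\top w^*$ satisfies $\mathbb E[\varepsilon x]=0$, and the excess risk is $\mathcal E(w)=\|w-w^*\|_\Sigma^2$.

A problem is *well-specified* if $\mathbb E[\varepsilon\mid x]=0$. It is *noisy* if $\operatorname{Var}(y\mid x)\ge\sigma^2>0$, and then we set $\mathrm{snr}=\|w^*\|_\Sigma^2/\sigma^2$. The following assumption is in force throughout.

**Assumption 1 (moments).** We have $\mathbb E[\|x\|^4\varepsilon^2]<\infty$, and for some $R>0$,
$$\mathbb E\big[\|x\|^4xx^\top\big]\preceq R^4\Sigma .$$

The second condition holds if $\|x\|\le R$. It also holds for the independent subgaussian designs of Wu et al. (2025), with $R^2$ of order $\operatorname{tr}\Sigma$.

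**Algorithms.** Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$, collected in $X$ and $\mathbf y$, and let $\hat\Sigma=X^\top X/n$. Both methods start at $w_0=0$.

- **GD** iterates $w_s=w_{s-1}-\frac\eta nX^\top(Xw_{s-1}-\mathbf y)$ and outputs $w_t$. The stepsize satisfies $0<\eta\le n/\|XX^\top\|$. Both $\eta$ and $t$ may depend on the data through $XX^\top$.
- **SGD** iterates $w_k=w_{k-1}+\eta_kx_k(y_k-x_k^\top w_{k-1})$ for $k\le m$ and outputs $\sum_{k=0}^ma_kw_k$. A *run* consists of a length $m\le n$, deterministic stepsizes $\eta_k\in(0,\gamma]$, and deterministic weights $a_k\ge0$ summing to one. The cap $\gamma\le1/(2\lambda_1)$ is fixed.

With $\gamma=1/(4\operatorname{tr}\Sigma)$, the runs include the step-decay SGD studied by Wu et al. (2025).

**Learning curves.** Let $\mathsf G(n)$ be the infimum of the expected excess risk of GD on $n$ samples. Let $\bar{\mathsf S}(n)$ be the infimum over all SGD runs, and $\mathsf S(n)$ the infimum over last-iterate runs ($a_m=1$). Each method is thus tuned separately for each problem and each $n$.

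Both SGD curves are nonincreasing, and $\bar{\mathsf S}\le\mathsf S$. All three curves equal $\|w^*\|_\Sigma^2$ at $n=0$. The *scaling exponent* of a curve $\mathsf A$ is $\beta(\mathsf A)=\sup\{\beta:\mathsf A(n)=O(n^{-\beta})\}$.

We use two elementary bounds, proved in Appendix B.1.

**Proposition 2.1 (lower bounds for SGD).** For every problem, $\bar{\mathsf S}(n)\ge\|(I-\gamma\Sigma)^nw^*\|_\Sigma^2$. For well-specified noisy problems, also $\bar{\mathsf S}(n)\ge\|w^*\|_\Sigma^2/(1+n\cdot\mathrm{snr})$.

## 3 GD is eventually as good as SGD

**A comparison with constant one.** Define
$$B_n=\big\|(I+n\Sigma/R^2)^{-1}w^*\big\|_\Sigma^2 ,$$
the bias of population ridge regression with penalty $R^2/n$. The next theorem, proved in Appendices A and B, says that this term accounts for any advantage of SGD.

**Theorem 3.1 (GD versus every SGD schedule).** For every well-specified problem, $n\ge1$ and $\delta\in(0,1]$,
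$$\mathsf G(n)\le(1+\delta)\,\mathsf S(n)+c\,\delta^{-5}B_n,\qquad \mathsf G(n)\le c\big(\bar{\mathsf S}(n)+B_n\big).$$

The term $B_n$ is necessary. In the hard example of Wu et al. (2025, Theorem 4.2) it has order $n^{-0.2}$, which matches their lower bound for GD.

The proof expands gradient flow to first order in the sampling error, with a remainder of squared size $O(B_n)$. It then writes the population flow as a mixture of the mean iterates of the given SGD run. This lets us compare the fluctuations of the two methods directly, without evaluating either.

**Corollary 3.2 (finite norm).** On a fixed well-specified noisy problem with $\|w^*\|<\infty$,
$$\mathsf G(n)\le(1+o(1))\,\mathsf S(n)\quad\text{as }n\to\infty .$$
Moreover, $\mathsf G(n)\le c\,(1+R^2\|w^*\|^2/\sigma^2)\,\bar{\mathsf S}(n)$ for every $n$.

*Proof.* If $w^*=0$, all curves vanish. Otherwise Proposition 2.1 gives $\bar{\mathsf S}(n)\ge\frac12\min\{\|w^*\|_\Sigma^2,\sigma^2/n\}$. We have $B_n\le\|w^*\|_\Sigma^2$, and with $u_j=n\lambda_j/R^2$,
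$$nB_n=R^2\sum_jw^*[j]^2\frac{u_j}{(1+u_j)^2}\le\frac{R^2\|w^*\|^2}4 .$$
The sum tends to zero by dominated convergence. Both claims now follow from Theorem 3.1. ∎

The constant one cannot be lowered. Take $x\equiv1$, $y\sim\mathcal N(1,1)$ and $\gamma=1/2$. GD outputs a deterministic multiple of the sample mean, so $\mathsf G(n)\ge1/(n+1)$. SGD attains this value with $\eta_k=1/(k+1)$.

**Comparison with Wu et al. (2025) and Kim et al. (2026).** These papers assume independent subgaussian coordinates. Kim et al. determine the risk of GD up to constant factors at bounded signal-to-noise ratio, and their bound contains a tail-regularization term that is at most of order $B_n$ in the regime relevant here. In that setting, a version of our second inequality can be read off from their bound, or from Theorem 4.3 of Wu et al. That version holds with high probability and concerns one SGD schedule.

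Theorem 3.1 removes the assumptions on independence and on the noise level. It holds in expectation, covers all schedules and averaging schemes, and gives the sharp leading constant for the last iterate. It complements the dominance theorem of Wu et al. for fast-decaying spectra and does not imply it.

## 4 GD dominates SGD on average

### 4.1 An averaging inequality

We now drop the norm condition. Let $\kappa=\max\{1,\gamma R^2\}$. It equals $1$ for the usual cap $\gamma=1/(2R^2)$. In the setting of Wu et al. (2025) it depends only on the subgaussian constant.

**Theorem 4.1 (GD is below a running average of SGD).** For every well-specified problem and $n\ge1$,
$$\mathsf G(n)\le\frac{c\kappa^2}{n^2}\sum_{m=0}^{n-1}(m+1)\,\bar{\mathsf S}(m).$$

*Proof.* Call the sum $F(n)$. Monotonicity gives $F(n)\ge\frac12n(n+1)\bar{\mathsf S}(n)$, so by Theorem 3.1 it remains to bound $B_n$.

Let $K_j=\min\{n,\lfloor1/(4\gamma\lambda_j)\rfloor+1\}$. Then $(1-\gamma\lambda_j)^{2m}\ge1/2$ for $m<K_j$, and $K_j/n\ge(4\kappa)^{-1}(1+n\lambda_j/R^2)^{-1}$. By Proposition 2.1,
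$$F(n)\ge\frac14\sum_j\lambda_jw^*[j]^2K_j^2\ge\frac{n^2B_n}{64\kappa^2}.\qquad∎$$

The *upper logarithmic density* of $A\subset\mathbb N$ is $\limsup_N\frac1{\log N}\sum_{n\in A,\,n\le N}\frac1n$.

**Corollary 4.2 (dominance along the learning curve).** For every well-specified problem:

1. $\sum_{n=0}^N\mathsf G(n)\le c\kappa^2\sum_{n=0}^N\bar{\mathsf S}(n)$ for every $N$.
2. $\beta(\mathsf G)\ge\min\{\beta(\bar{\mathsf S}),2\}$.

If the problem is also noisy, then:

3. $\beta(\mathsf G)\ge\beta(\bar{\mathsf S})$.
4. For every $C>0$, the set $\{n:\mathsf G(n)>C\,\bar{\mathsf S}(n)\}$ has upper logarithmic density at most $\frac12+c\kappa^2/C$.
5. $\mathsf G(n)\le c\kappa^2\,\bar{\mathsf S}(m)$ whenever $n\ge m\sqrt{1+m\cdot\mathrm{snr}}$.

*Proof.* Assume $w^*\ne0$. Claim 1 follows by summing Theorem 4.1 and using $\sum_{n>m}n^{-2}\le2/(m+1)$. Claim 2 follows from $\sum_{1\le m<n}m^{1-\beta}=O(n^{2-\beta})$ for $\beta<2$. With noise, Proposition 2.1 gives $\beta(\bar{\mathsf S})\le1$, which proves claim 3.

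For claim 4, let $A$ be the set and let $c_1=c\kappa^2$ be the constant in Theorem 4.1. We may assume $C\ge2c_1$. For every $n\geq 1$,
$$\frac{F(n+1)}{F(n)}=1+\frac{(n+1)\bar{\mathsf S}(n)}{F(n)}\le1+\frac2n .$$
For $n\in A$, Theorem 4.1 improves the right side to $1+2c_1/(Cn)$. By Proposition 2.1, $F(N)$ grows at least linearly. Taking logarithms,
$$\log N-O(1)\le2\log N-2\Big(1-\frac{c_1}C\Big)\sum_{n\in A,\,n\le N}\frac1n .$$
So the density is at most $\frac1{2(1-c_1/C)}\le\frac12+\frac{c_1}C$.

For claim 5, monotonicity gives $F(n)\le m^2\|w^*\|_\Sigma^2+n^2\bar{\mathsf S}(m)$. Proposition 2.1 gives $\|w^*\|_\Sigma^2\le(1+m\cdot\mathrm{snr})\bar{\mathsf S}(m)$. ∎

**The dominance is one-sided.** GD is known to beat SGD polynomially on ill-conditioned problems (Pillaud-Vivien et al., 2018; Wu et al., 2025). For a fixed example, let $x=2^{-2^j}e_j$ with probability $2^{-j}$, $j\ge1$, and let $y\sim\mathcal N(1,1)$ be independent of $x$. Proposition 2.1 gives $\bar{\mathsf S}(n)=\Omega(1/\log n)$. As $t\to\infty$, GD predicts the mean label at each observed value of $x$. Hence $\mathsf G(n)\le2\sum_j\min\{2^{-j},1/n\}=O(\log n/n)$.

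### 4.2 SGD can lead on half of the scales

The next theorem, proved in Appendix D.2, stacks spiked examples of the kind used by Wu et al. (2025). Let $m_j=2^{(j+2)!}$.

**Theorem 4.3 (a fixed hard problem for GD).** Take $\gamma=1/4$. There is a well-specified problem with independent symmetric coordinates, $\|x\|\le1$, standard Gaussian noise and $\mathrm{snr}\le1$, with the following property. For each $\delta\in(0,1)$, as $j\to\infty$ and uniformly in $n$,
$$\mathsf S(n)\le\frac{m_j^{o(1)}}n\quad\text{for }m_j^{1+\delta}\le n\le m_j^2,$$
$$\mathsf G(n)\ge m_j^{-o(1)}\min\Big\{1,\frac{m_j^2}{n^2}\Big\}\quad\text{for }1\le n\le m_j^2 .$$

Thus $\mathsf G/\mathsf S$ diverges polynomially on the windows $[m_j^{1+\delta},m_j^{2-\delta}]$. Their union has upper logarithmic density at least $(1-2\delta)/(2-\delta)$, so the constant $1/2$ in Corollary 4.2 is optimal. Also $\mathsf G(n)/\mathsf S(\lceil m_j^{1+\delta}\rceil)\to\infty$ for $n\le m_j^{3/2}$, so the exponent $3/2$ is optimal. The example also shows that Corollary 3.2 needs its norm condition.

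## 5 SGD can scale better under misspecification

Without well-specification, a weaker comparison survives. Its proof is in Appendix C. Let
$$M^2=\|w^*\|_\Sigma^2+\max\big\{\mathbb E\varepsilon^2,\ R^{-4}\,\mathbb E[\|x\|^4\varepsilon^2]\big\},$$
which equals $\mathbb Ey^2$ when $\|x\|\le R$.

**Theorem 5.1 (a model-free comparison).** For every problem and all $1\le m\le n$,
$$\mathsf G(n)\le c\Big(\bar{\mathsf S}(m)+\Big(\frac{\gamma R^2m}n\Big)^2M^2\Big).$$

If $\bar{\mathsf S}(m)=O(m^{-\beta})$, choosing $m=\lceil n^{2/(2+\beta)}\rceil$ gives $\mathsf G(n)=O(n^{-2\beta/(2+\beta)})$. The next theorem, proved in Appendix D.3, shows that this loss occurs.

**Theorem 5.2 (the exponent is exact).** Take $\gamma=1/4$. For every $\beta\in(0,1]$ there is a problem with $\|x\|\le1$ and $|y|\le2$ such that
$$\beta(\mathsf S)=\beta(\bar{\mathsf S})=\beta,\qquad\beta(\mathsf G)=\frac{2\beta}{2+\beta}.$$
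For $\beta=1$ the problem has $\|w^*\|=1$.

In this construction, examples with a positive residual carry a rare feature and the others do not. GD uses the rare features to memorize the first group. That group then loses weight in the fit, which biases the shared coefficient. SGD never revisits an example, and its mean iterate follows population GD exactly.

## 6 Additional related works

**Batch versus online learning.** In fixed dimension, streaming methods can match empirical risk minimization with leading constant one (Polyak and Juditsky, 1992; Frostig et al., 2015). Corollary 3.2 gives the opposite comparison in infinite dimension, where the rate itself depends on the problem. Zou et al. (2022) show that GD is no worse than multi-pass SGD with replacement, whose mean given the data is the GD iterate. Online SGD has no such identity. Ranade and Sahai (2026) study the advantage of one-pass SGD in a single-spike model, and Amir et al. (2021) separate the two methods in convex optimization. Those instances also grow with the sample size. The distinction between uniform and fixed-distribution rates is the subject of universal learning (Bousquet et al., 2021).

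**Techniques.** Contour integrals were applied to spectral algorithms by Li et al. (2024) and by Cheng (2026), who obtains sharp risk formulas for gradient flow under concentration assumptions. Lemma A.1 adapts replace-one stability (Bousquet and Elisseeff, 2002) and the exchangeability argument of Mourtada and Rosasco (2022) to a second-order remainder at a complex penalty. The martingale expansion of SGD is standard. The exponential clocks in Lemma B.1 are a variant of the uniformization of Markov chains. Lemma D.1 is a coarse form of known step-decay bounds (Ge et al., 2019; Wu et al., 2022). It is known that correlation between leverage and residual biases least squares (see Chang et al., 2023), and Theorem 5.2 exploits this effect.

## 7 Concluding remarks

GD and SGD are incomparable at a single sample size. Along the learning curve of a well-specified noisy problem, GD dominates, and misspecification can overturn this. Three questions remain.

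**Very fast noiseless rates.** Corollary 4.2 does not compare exponents above $2$, which can arise only in problems that are not noisy.

**Acceleration.** Our SGD runs exclude momentum and stepsizes above $1/(2\lambda_1)$. Such methods can violate the first bound of Proposition 2.1, on which Theorem 4.1 rests.

**Tuning and computation.** Both methods are tuned with knowledge of the distribution, and our upper bounds use GD with small steps. We have not compared them under data-driven tuning or at equal computational cost.

## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.
- W. Chang, A. K. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
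- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
- Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. Preprint, 2024.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.
- L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.
- B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
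- G. Ranade, A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. M. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.
- D. Zou, J. Wu, V. Braverman, Q. Gu, S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. NeurIPS, 2022.

## A A first-order expansion of gradient flow

**Notation.** We work in the complexification of $\mathbb H$. The pairing $x^\top v$ stays bilinear, while norms use the conjugate transpose $v^{\mathsf H}$. For a random vector $u$ and a function $r$ of $(x,y)$, set
$$\|u\|_{2,\Sigma}=(\mathbb E\|u\|_\Sigma^2)^{1/2},\qquad\|r\|_\star=\max\big\{(\mathbb E|r|^2)^{1/2},\ R^{-2}(\mathbb E\|x\|^4|r|^2)^{1/2}\big\}.$$
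Assumption 1 and Cauchy–Schwarz give
$$\|x^\top v\|_\star=\|v\|_\Sigma,\qquad\mathbb E\|x\|^2|r|^2\le R^2\|r\|_\star^2,\qquad\lambda_1\le\mathbb E\|x\|^2\le R^2.\tag{1}$$
For the last claim, sum the second over $r=x[j]$ to get $\mathbb E\|x\|^4\le R^2\,\mathbb E\|x\|^2$.

### A.1 Ridge regression with a complex penalty

Fix any label $y$ with $\|y\|_\star<\infty$, and $z\ne0$ with $|\arg z|\le2\pi/3$. Define
$$v=(\Sigma+z)^{-1}\mathbb E[xy],\qquad\hat v=(\hat\Sigma+z)^{-1}\frac1n\sum_ix_iy_i,\qquad r=y-x^\top v,$$
$$\ell_i=(\Sigma+z)^{-1}\big(x_ir_i-\mathbb E[xr]\big),\qquad\ell=\frac1n\sum_i\ell_i .$$
Define $\hat\Sigma_-$ and $\hat v_-$ by deleting the first example from the sums, keeping the factor $1/n$.

**Lemma A.1 (resolvent expansion).** If $\theta:=R^2/(n|z|)\le1/100$, then
$$\|\ell\|_{2,\Sigma}\le2\sqrt\theta\,\|r\|_\star,\qquad\|\hat v-v-\ell\|_{2,\Sigma}\le75\,\theta\,\|r\|_\star,\qquad\|\hat v_--v\|_{2,\Sigma}\le10\sqrt\theta\,\|r\|_\star .$$

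*Proof.* Write $\lambda=|z|$ and $N=\|r\|_\star$. For $s\ge0$, the real part of $e^{-i\arg(z)/2}(s+z)$ is at least $(s+\lambda)/2$. So every resolvent above has norm at most $2/\lambda$, and $|u^{\mathsf H}(\hat\Sigma+z)u|\ge\frac12\|u\|_{\hat\Sigma+\lambda}^2$.

By (1), $\|\ell_1\|_{2,\Sigma}^2\le4R^2N^2/\lambda$. The $\ell_i$ are independent and centered, which gives the first claim. Using $\|\ell_1\|_\Sigma\le R\|\ell_1\|$ instead gives $\|\ell\|_{2,\Sigma}/n\le2\theta N$.

Let $\rho=\hat v-v-\ell$, and set
$$D_{\rm in}=(\mathbb E\|\rho\|_{\hat\Sigma+\lambda}^2)^{1/2},\qquad D_{\rm out}=\|\rho\|_{2,\Sigma},\qquad D_-=\|\hat v_--v\|_{2,\Sigma}.$$
The last two are finite by the resolvent bound.

*The in-sample error.* Since $\mathbb E[xr]=zv$, we have $(\hat\Sigma+z)(\hat v-v)=(\Sigma+z)\ell$. Hence
$$-(\hat\Sigma+z)\rho=(\hat\Sigma-\Sigma)\ell=U+\frac1{n^2}\sum_ix_ix_i^\top\ell_i-\frac{\Sigma\ell}n,\qquad U=\frac1{n^2}\sum_{i\ne k}(x_ix_i^\top-\Sigma)\ell_k .$$
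Two summands of $U$ are orthogonal in $L^2$ unless they involve the same two indices. Therefore
$$\mathbb E\|U\|^2\le\frac{2R^2}{n^2}\|\ell_1\|_{2,\Sigma}^2\le8\lambda\theta^2N^2 .$$
Also $(\mathbb E|x_1^\top\ell_1|^2)^{1/2}\le4R^2N/\lambda$ by (1). So the variable
$$Y=\frac{\|U\|}{\sqrt\lambda}+\frac1n\Big(\frac1n\sum_i|x_i^\top\ell_i|^2\Big)^{1/2}$$
has $L^2$ norm at most $7\theta N$. Pairing the equation for $\rho$ with $\rho$ gives
$$\tfrac12\|\rho\|_{\hat\Sigma+\lambda}^2\le Y\|\rho\|_{\hat\Sigma+\lambda}+\|\rho\|_\Sigma\|\ell\|_\Sigma/n ,$$
and so $\|\rho\|_{\hat\Sigma+\lambda}^2\le4Y^2+4\|\rho\|_\Sigma\|\ell\|_\Sigma/n$. Taking expectations,
$$D_{\rm in}\le14\theta N+\sqrt{8\theta ND_{\rm out}}\le18\theta N+D_{\rm out}/2.\tag{2}$$

*The out-of-sample error.* Let $\rho'$ be $\rho$ computed with the first example replaced by a fresh example $(x_0,y_0)$. Independence gives $\mathbb E|x_1^\top\rho'|^2=D_{\rm out}^2$. Symmetry gives $\mathbb E|x_1^\top\rho|^2=\mathbb E\|\rho\|_{\hat\Sigma}^2\le D_{\rm in}^2$. With $r_i^-=y_i-x_i^\top\hat v_-$,
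$$\hat v-\hat v_-=\tfrac1n(\hat\Sigma+z)^{-1}x_1r_1^-.\tag{3}$$
The same identity holds for the modified sample, so
$$\|\rho-\rho'\|\le\frac2{n\lambda}\sum_{i\in\{0,1\}}\|x_i\|\big(|r_i^-|+|r_i|\big).$$
Conditionally on $\hat v_-$, we have $\|r_i^-\|_\star\le N+\|\hat v_--v\|_\Sigma$ for $i\in\{0,1\}$. Multiplying the last display by $\|x_1\|$ and applying (1) yields
$$D_{\rm out}\le D_{\rm in}+4\theta(2N+D_-).\tag{4}$$
Similarly, (3) and the triangle inequality yield
$$D_-\le2\sqrt\theta N+D_{\rm out}+2\theta(N+D_-).\tag{5}$$

*Combining the bounds.* As $\theta\le1/100$, (5) gives $D_-\le N+2D_{\rm out}$. Then (2) and (4) give $D_{\rm out}\le30\theta N+0.58D_{\rm out}$, which proves the second claim. Substituting it into (5) proves the third. ∎

### A.2 Gradient flow

Let $g_T(s)=\int_0^Te^{-us}\,du$. This function is increasing and concave in $T$, and $g_T(s)\ge(s+1/T)^{-1}$. Gradient flow outputs $w_T=g_T(\hat\Sigma)X^\top\mathbf y/n$. For every $T\ge0$,
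$$\mathsf G(n)\le\mathbb E\,\mathcal E(w_T).$$
To see this for $T>0$, run GD with $t=k\lceil1+T\|\hat\Sigma\|\rceil$ and $\eta=T/t$. Its output tends to $w_T$ as $k\to\infty$ and has norm at most $T\|X^\top\mathbf y\|/n$, so dominated convergence applies.

Split $w_T=w_T^{\rm sig}+w_T^{\rm noise}$ according to $y=x^\top w^*+\varepsilon$. Define
$$L_T=\int_0^Te^{-(T-s)\Sigma}(\hat\Sigma-\Sigma)e^{-s\Sigma}w^*\,ds,\qquad b_T=\|(I+T\Sigma)^{-1}w^*\|_\Sigma,$$
$$\omega_j=\mathbb E[\varepsilon^2x[j]^2],\qquad V(T)=\sum_j\lambda_j\omega_j\,g_T(\lambda_j)^2 .$$
By (1), the map $u\mapsto(\hat\Sigma-\Sigma)u$ is continuous from the $\Sigma$-norm to $L^2$. So $L_T$ is defined even when $\|w^*\|=\infty$.

**Lemma A.2 (gradient flow expansion).** If $0<\theta:=R^2T/n\le1/100$, then
$$\|w^*-w_T^{\rm sig}\|_{2,\Sigma}\le\big(\|e^{-T\Sigma}w^*\|_\Sigma^2+\|L_T\|_{2,\Sigma}^2\big)^{1/2}+c\theta b_T\lesssim b_T,\tag{6}$$
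$$\|w_T^{\rm noise}\|_{2,\Sigma}\le\sqrt{V(T)/n}+c\theta\|\varepsilon\|_\star .\tag{7}$$
If the problem is well-specified, then also
$$\|w_T^{\rm noise}\|_{2,\Sigma}\le(1+c\sqrt\theta)\sqrt{V(T)/n}.\tag{8}$$

*Proof.* Consider the contour that comes in along $\arg z=-2\pi/3$, follows the circle $|z|=1/T$ counterclockwise, and leaves along $\arg z=2\pi/3$. On it, let $d\nu_T=e^{Tz}dz/(2\pi iz)$. By scaling, $\int(1+T|z|)\,|d\nu_T|\le c$. For $a,b\ge0$, the residue theorem gives
$$\int\frac{d\nu_T}{a+z}=g_T(a),\qquad\int\frac{z\,d\nu_T}{(a+z)(b+z)}=\int_0^Te^{-(T-s)a-sb}\,ds .$$
In particular $w_T=\int\hat v\,d\nu_T$. Lemma A.1 applies at every point of the contour.

*The signal.* For the label $x^\top w^*$ we have $r=z\,x^\top(\Sigma+z)^{-1}w^*$, so $\|r\|_\star\le2T|z|\,b_T$. The two residue identities give
$$\int v\,d\nu_T=(I-e^{-T\Sigma})w^*,\qquad\int\ell\,d\nu_T=L_T .$$
By Lemma A.1, $\|L_T\|_{2,\Sigma}\lesssim b_T$, and $\|\hat v-v-\ell\|_{2,\Sigma}\le150\,\theta b_T$ on the whole contour. Since $\mathbb EL_T=0$ and $\|e^{-T\Sigma}w^*\|_\Sigma\le b_T$, (6) follows.

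*The noise.* For the label $\varepsilon$ we have $v=0$ and $r=\varepsilon$. Then $\int\ell\,d\nu_T=g_T(\Sigma)\frac1n\sum_ix_i\varepsilon_i$, whose squared $\|\cdot\|_{2,\Sigma}$ norm is $V(T)/n$. Lemma A.1 gives (7).

*Well-specified noise.* Here the cross terms between examples vanish, so
$$\|w_T^{\rm noise}\|_{2,\Sigma}^2=\tfrac1n\,\mathbb E\big[\varepsilon_1^2\,\|g_T(\hat\Sigma)x_1\|_\Sigma^2\big].$$
The path $\xi(s)=g_s(\hat\Sigma)x_1$ solves $\xi'=-\hat\Sigma_-\xi+\phi(s)x_1$, where
$$\phi(s)=1-x_1^\top\xi(s)/n=\big[e^{-sXX^\top/n}\big]_{11}\in[0,1].$$
Hence $g_T(\hat\Sigma)x_1=\int_0^T\phi(T-s)e^{-s\hat\Sigma_-}x_1\,ds$. Replace $\hat\Sigma_-$ by $\Sigma$ and use $0\le\phi\le1$ in each coordinate to get
$$\|g_T(\hat\Sigma)x_1\|_\Sigma\le\|g_T(\Sigma)x_1\|_\Sigma+\int_0^T\|(e^{-s\hat\Sigma_-}-e^{-s\Sigma})x_1\|_\Sigma\,ds .$$
For fixed $u\in\mathbb H$ and $s\le T$, integrate the third bound of Lemma A.1 for the label $x^\top u$ against $\nu_s$. This gives
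$$\|(e^{-s\hat\Sigma_-}-e^{-s\Sigma})u\|_{2,\Sigma}\lesssim\sqrt{\frac{R^2s}n}\,\|(I+s\Sigma)^{-1}u\|_\Sigma\le\sqrt{\frac{R^2}{ns}}\,\|g_T(\Sigma)u\|_\Sigma .$$
Condition on the first example, which is independent of $\hat\Sigma_-$, and integrate over $s$. The conditional $L^2$ norm of $\|g_T(\hat\Sigma)x_1\|_\Sigma$ is then at most $(1+c\sqrt\theta)\|g_T(\Sigma)x_1\|_\Sigma$. This proves (8). ∎

## B Proof of Theorem 3.1

### B.1 The risk of an SGD run

Fix a run, and let $\mathcal R$ be its expected excess risk. For $\lambda\in(0,\lambda_1]$, define
$$T_k=\sum_{l\le k}\eta_l,\qquad p_k(\lambda)=\prod_{l\le k}(1-\eta_l\lambda),\qquad f=\sum_ka_kp_k,\qquad q_k=\eta_k\sum_{l\ge k}a_l\frac{p_l}{p_k}.$$
Since $e^{-u-u^2}\le1-u\le e^{-u}$ on $[0,1/2]$, we have $e^{-3T_k\lambda/2}\le p_k\le e^{-T_k\lambda}$. Also $0\le q_k\le\eta_k$. Telescoping $\eta_k\lambda/p_k=1/p_k-1/p_{k-1}$ gives, for any $k_0\ge0$,
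$$\lambda\sum_{k>k_0}q_k=\sum_{l>k_0}a_l\Big(1-\frac{p_l}{p_{k_0}}\Big),\qquad\text{and in particular}\qquad\lambda\sum_kq_k=1-f.\tag{9}$$

Let $\zeta_k$ be $x_k(y_k-x_k^\top w_{k-1})$ minus its conditional mean given the past. These are square-integrable martingale differences by (1), and
$$w^*-w_k=(I-\eta_k\Sigma)(w^*-w_{k-1})-\eta_k\zeta_k .$$
Unrolling this recursion gives
$$\mathcal R=\|f(\Sigma)w^*\|_\Sigma^2+\sum_{j,k}\lambda_jq_k(\lambda_j)^2\,\mathbb E\zeta_k[j]^2.\tag{10}$$
Let $h_k=p_k(\Sigma)w^*$, the mean of $w^*-w_k$. Jensen's inequality, conditionally on the $k$-th example, gives
$$\mathbb E\zeta_k[j]^2\ge\sigma_{jk}^2:=\operatorname{Var}\big(x[j](x^\top h_{k-1}+\varepsilon)\big).\tag{11}$$

Let $Q_j(u)$ be the standard deviation of $x[j]\,x^\top u$. By (1), $\sum_jQ_j(u)^2\le R^2\|u\|_\Sigma^2$. In the well-specified case $\sigma_{jk}^2=Q_j(h_{k-1})^2+\omega_j$. Then $\mathcal R\ge\mathcal R_{\rm sig}+\mathcal R_{\rm noise}$, where
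$$\mathcal R_{\rm sig}=\|f(\Sigma)w^*\|_\Sigma^2+\sum_{j,k}\lambda_jq_k(\lambda_j)^2Q_j(h_{k-1})^2,\qquad\mathcal R_{\rm noise}=\sum_{j,k}\lambda_j\omega_jq_k(\lambda_j)^2 .$$

*Proof of Proposition 2.1.* The first bound follows from (10) and $f(\lambda)\ge(1-\gamma\lambda)^n$. For the second, we have $\omega_j\ge\sigma^2\lambda_j$. With $s_j^2=\lambda_jw^*[j]^2$, (9) and Cauchy–Schwarz give
$$\mathcal R\ge\sum_j\Big(s_j^2f(\lambda_j)^2+\frac{\sigma^2}n\big(1-f(\lambda_j)\big)^2\Big)\ge\sum_j\frac{s_j^2}{1+ns_j^2/\sigma^2}\ge\frac{\|w^*\|_\Sigma^2}{1+n\cdot\mathrm{snr}}.\qquad∎$$

### B.2 The flow as a mixture of mean SGD iterates

**Lemma B.1 (fluctuation comparison).** For $T>0$ and $0\le K\le m$, there are functions $\tilde q_1,\dots,\tilde q_K\ge0$ on $(0,\lambda_1]$ with $\tilde q_k\le e^{-T\lambda}\eta_k/p_k$ and $\sum_k\tilde q_k\le g_T$, such that
$$\|L_T\|_{2,\Sigma}\le\Big(\frac1n\sum_j\lambda_j\Big(\sum_{k\le K}\tilde q_k(\lambda_j)Q_j(h_{k-1})\Big)^2\Big)^{1/2}+\sqrt{\frac{R^2T}n}\,\|h_K\|_\Sigma .$$

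*Proof.* If $E$ is exponential with mean $\eta$, direct integration gives
$$e^{-s\lambda}=\Pr(E>s)+(1-\eta\lambda)\,\mathbb E\big[\mathbf 1\{E\le s\}e^{-(s-E)\lambda}\big].$$
Let $Z_0=0$, and let the increments $Z_k-Z_{k-1}$ be independent exponentials with means $\eta_k$. Put $\pi_k(s)=\Pr(Z_{k-1}\le s<Z_k)$. Iterating the identity $K$ times gives
$$e^{-s\Sigma}w^*=\sum_{k=1}^K\pi_k(s)h_{k-1}+u_s,\qquad u_s=\mathbb E\big[\mathbf 1\{Z_K\le s\}e^{-(s-Z_K)\Sigma}\big]h_K .$$
Note that $\|u_s\|_\Sigma\le\|h_K\|_\Sigma$.

Set $\tilde q_k(\lambda)=\int_0^Te^{-(T-s)\lambda}\pi_k(s)\,ds$. These functions sum to at most $g_T$. Since $\mathbb Ee^{\lambda Z_k}=1/p_k(\lambda)$,
$$\tilde q_k(\lambda)\le e^{-T\lambda}\,\mathbb E\int_{Z_{k-1}}^{Z_k}e^{s\lambda}\,ds=\frac{e^{-T\lambda}\eta_k}{p_k(\lambda)} .$$

The $j$-th coordinate of $(\hat\Sigma-\Sigma)u$ has $L^2$ norm $Q_j(u)/\sqrt n$. Insert the mixture into $L_T$ and apply Minkowski's inequality. The vectors $h_{k-1}$ produce the first term of the claim. By Cauchy–Schwarz, the squared contribution of $u_s$ is at most
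$$\frac1n\sum_j\lambda_j\Big(\int_0^Te^{-(T-s)\lambda_j}Q_j(u_s)\,ds\Big)^2\le\frac1n\int_0^T\sum_jQ_j(u_s)^2\,ds\le\frac{R^2T}n\|h_K\|_\Sigma^2.\qquad∎$$

### B.3 Choosing the stopping time

Fix $\theta\in(0,1/100]$ and let $T_{\max}=\theta n/R^2$.

**Lemma B.2 (matching a run).** Let $A=1$ for a last-iterate run and $A=6$ for a general run. There are $T\ge0$ and $K\le m$ such that, on $(0,\lambda_1]$:

- (a) $e^{-T\lambda}\le p_K\le Af$;
- (b) $e^{-T\lambda}\eta_k/p_k\le Aq_k$ for $k\le K$;
- (c) $g_{\min\{T,T_{\max}\}}\le A(1+\sqrt\theta)\big(n\sum_kq_k^2\big)^{1/2}$.

*Proof.* By (9) and Cauchy–Schwarz, $(1-f)/\lambda\le(n\sum_kq_k^2)^{1/2}$.

*Last iterate.* Take $K=m$ and $T=T_m+\lambda_1\sum_k\eta_k^2$. Then $e^{-T\lambda}\le p_m=f$ and $q_k=\eta_kp_m/p_k$, which give (a) and (b).

If $T_m\ge T_{\max}$, then $g_{T_{\max}}\le g_{T_m}\le(1-f)/\lambda$, so (c) holds. Otherwise $\lambda_1^2\sum_k\eta_k^2\le\lambda_1T_m\le\theta n$. Using $e^{-T\lambda}\ge p_me^{-(T-T_m)\lambda}$ and $p_m\eta_k\le q_k$,
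$$g_T-\frac{1-f}\lambda=\frac{p_m-e^{-T\lambda}}\lambda\le p_m\lambda_1\sum_k\eta_k^2\le p_m\Big(\theta n\sum_k\eta_k^2\Big)^{1/2}\le\Big(\theta n\sum_kq_k^2\Big)^{1/2}.$$
This proves (c).

*General weights.* Let $K$ and $K'$ be the first indices at which $a_0+\dots+a_k$ reaches $1/3$ and $2/3$, respectively. Each of $[0,K]$, $[K,K']$ and $[K',m]$ carries weight at least $1/3$. These three facts give
$$f\ge\frac{p_K}3,\qquad q_k\ge\frac{\eta_kp_{K'}}{3p_k}\quad(k\le K),\qquad1-f\ge\frac{1-p_{K'}}3 .$$
Take $T=2T_{K'}$. Then $e^{-T\lambda}\le p_{K'}\le p_K$ and $g_T\le2g_{T_{K'}}\le6(1-f)/\lambda$. All three claims follow. ∎

*Proof of Theorem 3.1.* Fix a run, take $T$ and $K$ from Lemma B.2, and stop the flow at $T'=\min\{T,T_{\max}\}$. If $T'=0$, then (a) gives $\mathsf G(n)\le A^2\mathcal R$. So assume $T'>0$. Since $1/T'\ge R^2/n$,
$$\frac{R^2T'}n\,b_{T'}=\frac{R^2}n\big\|(\Sigma+1/T')^{-1}w^*\big\|_\Sigma\le\sqrt{B_n}.$$

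Suppose $T\le T_{\max}$. Combine (6) with Lemma B.1, and use (a), (b) and Cauchy–Schwarz over the $K\le n$ steps. This gives
$$\|w^*-w_{T'}^{\rm sig}\|_{2,\Sigma}\le A(1+\sqrt\theta)\sqrt{\mathcal R_{\rm sig}}+c\sqrt{B_n}.$$
If instead $T>T_{\max}$, then (6) bounds the left side by $cb_{T_{\max}}\le c\sqrt{B_n}/\theta$. In both cases, (8) and (c) give
$$\|w_{T'}^{\rm noise}\|_{2,\Sigma}\le A(1+c\sqrt\theta)\sqrt{\mathcal R_{\rm noise}} .$$
The noise part has mean zero given $X$, so the two errors are orthogonal. Therefore
$$\sqrt{\mathsf G(n)}\le A(1+c\sqrt\theta)\sqrt{\mathcal R}+c\sqrt{B_n}/\theta .$$

Now take the infimum over runs. The choice $\theta=1/100$ proves the second inequality of the theorem. For the first, we have $A=1$. Let $\theta$ be a small constant multiple of $\delta^2$, and square using $(a+b)^2\le(1+\delta/3)a^2+(1+3/\delta)b^2$. ∎

## C Proof of Theorem 5.1

Fix a run of length at most $m$. Take $K$, $K'$ and $T=2T_{K'}$ from the general case of Lemma B.2, and let $\alpha=\gamma R^2m/n$. If $\alpha>1/200$ or $T=0$, the zero estimator has risk $\lesssim\mathcal R+\alpha^2M^2$. Otherwise $R^2T/n\le2\alpha\le1/100$, so Lemma A.2 applies.

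The triangle inequality for standard deviations gives
$$Q_j(h_{k-1})\le\sigma_{jk}+\sqrt{\omega_j},\qquad\sqrt{\omega_j}\le\sigma_{jk}+Q_j(h_{k-1}).\tag{12}$$
Insert the first bound into Lemma B.1. Using (a), (b), (10), (11) and $\sum_k\tilde q_k\le g_T$, we get $\|L_T\|_{2,\Sigma}^2\lesssim\mathcal R+V(T)/n$. Then (6) and (7) give
$$\mathsf G(n)\lesssim\mathcal R+V(T)/n+\alpha^2M^2 .$$

It remains to bound $V(T)$. Let $k_0<K'$ be the last index with $T_{k_0}\le\frac34T_{K'}$. Then
$$p_{k_0}\le2p_{k_0+1}\le2e^{-3T_{K'}\lambda/4}\le2\sqrt{p_{K'}}\le2\sqrt{3f}.$$
By Cauchy–Schwarz, $\|h_k\|_\Sigma^2\le12\|w^*\|_\Sigma\sqrt{\mathcal R}$ for all $k\ge k_0$. By (9), $\sum_{k>k_0}q_k\ge g_{T/8}/3\ge g_T/24$. The second bound in (12) now gives
$$V(T)\lesssim\sum_j\lambda_j\Big(\sum_{k>k_0}q_k(\lambda_j)\sigma_{jk}\Big)^2+\sum_j\lambda_j\Big(\sum_{k>k_0}q_k(\lambda_j)Q_j(h_{k-1})\Big)^2 .$$
The first sum is at most $m\mathcal R$. For the second, apply Cauchy–Schwarz with weights $q_k$, using $\lambda\sum_kq_k\le1$ and $q_k\le\gamma$. It is at most
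$$\gamma\sum_{k>k_0}\sum_jQ_j(h_{k-1})^2\le12\,\gamma mR^2\|w^*\|_\Sigma\sqrt{\mathcal R}.$$
Hence $V(T)/n\lesssim\mathcal R+\alpha M\sqrt{\mathcal R}\lesssim\mathcal R+\alpha^2M^2$. Taking the infimum over runs completes the proof. ∎

## D Analysis of the hard problems

Throughout, $\gamma=1/4$, $m_j=2^{(j+2)!}$, $d_j=m_j^5$ and $\tau_j=2^{-j-1}$. The quantities $2^j$, $m_{j-1}$ and $d_{j-1}$ are all $m_j^{o(1)}$.

### D.1 An upper bound for SGD

**Lemma D.1 (step decay).** Suppose $\mathbb H$ is an orthogonal sum of subspaces $\mathbb H_g$ on which $\Sigma=\mu_gI$. Suppose the component of $x$ in $\mathbb H_g$ has norm at most $R_g$, where $\sum_gR_g^2\le1$. For $n\ge4$, let $J=\lceil\log_2n\rceil$ and $H=\lfloor n/J\rfloor$. Then for $0<T\le H/4$,
$$\mathsf S(n)\le\|e^{-T\Sigma}w^*\|_\Sigma^2+\frac{2J\,\mathbb Ey^2}H\,\Phi(T),\qquad\Phi(T)=\sum_gR_g^2\mu_g\min\{T,1/\mu_g\}^2 .$$

*Proof.* Run $J$ stages of $H$ steps, with stepsize $2^{-i}T/H$ in stage $i=0,\dots,J-1$. Output the last iterate, so that $f\le e^{-T\lambda}$.

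Let $\Lambda=\max_k\mathbb E(y-x^\top w_k)^2$ for a fresh example $(x,y)$. The component of $\zeta_k$ in $\mathbb H_g$ has second moment at most $R_g^2\Lambda$. Apply (10) to each truncation of the run, using $\lambda\sum_kq_k^2\le\gamma$. This gives $\Lambda\le\mathbb Ey^2+\Lambda/4$, so $\Lambda\le2\,\mathbb Ey^2$.

For a step in stage $i<J-1$, the following stage ensures
$$Hq_k(\mu)\le2^{-i}T\exp(-\mu\,2^{-i}T/2)\le\min\{T,1/\mu\}.$$
In the last stage, $Hq_k\le\min\{T,1\}$, and $\mu_g\le1$. Summing over the $JH$ steps in (10) proves the claim. ∎

### D.2 Proof of Theorem 4.3

For each $j\ge1$, include one *spike* coordinate with eigenvalue $1/m_j$, contributing $m_{j-1}^{-2}$ to $\|w^*\|_\Sigma^2$. Also include a *block* of $d_j$ coordinates with eigenvalue $\tau_j/d_j$, on which $w^*$ vanishes. Each coordinate of $x$ is an independent random sign times the square root of its eigenvalue. The noise is $\mathcal N(0,1)$ and independent of $x$. Then $\|x\|\le1$ and $\|w^*\|_\Sigma\le1$.

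*SGD.* Apply Lemma D.1 to the spikes and blocks with $T=m_j\log m_j$. This choice is admissible for $n\ge m_j^{1+\delta}$ and large $j$. The bias is at most $m_j^{-2}+\sum_{i>j}m_{i-1}^{-2}\le3/n$ when $n\le m_j^2$. Also
$$\Phi(T)\le j+\sum_{i>j}\frac{T^2}{m_i^2}+\sum_{i<j}d_i+\sum_{i\ge j}\frac{T^2}{d_i}=m_j^{o(1)} .$$
Hence $\mathsf S(n)\le m_j^{o(1)}/n$.

*GD.* Let $\Gamma=XX^\top$. The output of GD is $X^\top\Psi\mathbf y$, where $\Psi=\frac\eta n\sum_{s<t}(I-\eta\Gamma/n)^s$. The matrix $\Psi$ is a function of $\Gamma$, commutes with it, and satisfies $\Psi\succeq0$ and $\Psi\Gamma\preceq I$. We may assume that the risk is finite.

Let $\xi\in\mathbb R^n$ be the column of $X$ for spike $j$, and let $w$ be its true coefficient. Replacing $\xi$ by $-\xi$ leaves $\Gamma$ and $\mathbf y-w\xi$ unchanged. So the estimate of $w$ has mean $w\,\mathbb E[\xi^\top\Psi\xi]$. Since $\xi\xi^\top\preceq\Gamma$, we always have $\xi^\top\Psi\xi\le1$.

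The Gram matrix of block $j$ differs from $\tau_jI$ by a matrix with expected squared Frobenius norm at most $n^2\tau_j^2/d_j$. For $n\le m_j^2$, Markov's inequality shows that $\Gamma\succeq\xi\xi^\top+\tau_jI/2$ with probability at least $1/2$. On that event, since $\|\xi\|^2=n/m_j$,
$$1-\xi^\top\Psi\xi\ge1-\xi^\top\Gamma^{-1}\xi\ge\Big(1+\frac{2n}{m_j\tau_j}\Big)^{-1}.$$
By Jensen's inequality,
$$\mathsf G(n)\ge\frac1{4m_{j-1}^2}\Big(1+\frac{2n}{m_j\tau_j}\Big)^{-2}\ge m_j^{-o(1)}\min\Big\{1,\frac{m_j^2}{n^2}\Big\}.\qquad∎$$

### D.3 Proof of Theorem 5.2

Let $e_j$ and $e_{j,u}$, for $j\ge1$ and $1\le u\le d_j$, form an orthonormal basis. Set $a_j^2=2^j/m_j$ and $s_j=m_j^{-\beta/2}$. Draw a level $j$ with probability $2^{-j}$. Given $j$, independently draw a fair bit $\chi\in\{0,1\}$, a random sign $\xi$, and $U$ uniform on $\{1,\dots,d_j\}$. Let
$$x=a_je_j+\chi\,\xi\sqrt{\tau_j}\,e_{j,U},\qquad y=s_j-1+2\chi .$$
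Then $\Sigma$ is diagonal, with eigenvalue $1/m_j$ on $e_j$ and $2^{-j-1}\tau_j/d_j$ on $e_{j,u}$. The optimal parameter is $w^*=\sum_j(s_j/a_j)e_j$, and level $j$ contributes $2^{-j}s_j^2$ to $\|w^*\|_\Sigma^2$. We have $\|x\|\le1$ and $|y|\le2$. If $\beta=1$, then $\|w^*\|^2=\sum_j2^{-j}=1$.

*SGD.* For large $n$, choose $j$ with $m_j\log^3m_j\le n<m_{j+1}\log^3m_{j+1}$. Then $T=m_j\log n$ is admissible in Lemma D.1. The bias is at most $n^{-2}+m_{j+1}^{-\beta}\le n^{-\beta+o(1)}$, and
$$\Phi(T)\le\sum_{i\le j}2^i+\sum_{i>j}\frac{2^iT^2}{m_i^2}+\sum_{i<j}2^{i+1}d_i+\sum_{i\ge j}\frac{T^2}{d_i}=n^{o(1)} .$$
So $\mathsf S(n)\le n^{-\beta+o(1)}$. Conversely, Proposition 2.1 gives $\bar{\mathsf S}(m_j)\ge2^{-j-1}m_j^{-\beta}$. Hence $\beta(\mathsf S)=\beta(\bar{\mathsf S})=\beta$, and Theorem 5.1 gives $\beta(\mathsf G)\ge2\beta/(2+\beta)$.

*GD.* Fix a large $j$, drop it from $a_j,s_j,\tau_j$, and take
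$$n=\Big\lfloor\frac\tau{16a^2s}\Big\rfloor=m_j^{1+\beta/2-o(1)} .$$
Let $n_0$ and $n_1$ count the level-$j$ examples with $\chi=0$ and $\chi=1$. Consider three events:

- $n_0\ge n_1$;
- the level-$j$ examples have distinct values of $U$;
- at least a quarter of the sample has level $1$.

The first has probability at least $1/2$ by symmetry, and the other two have probability tending to one. So all three hold with probability at least $1/4$. We work on this event. The third gives $\|\hat\Sigma\|\ge a_1^2/4$, so every admissible stepsize satisfies $\eta\le128$.

Let $u_k=a\langle w_k,e_j\rangle$. On each level-$j$ example with $\chi=1$, the rare feature contributes the same amount $v_k$ to the fitted value. We have $u_0=v_0=0$ and
$$u_{k+1}=u_k+\frac{\eta a^2}n\big[(n_0+n_1)(s-u_k)-(n_0-n_1)-n_1v_k\big],$$
$$v_{k+1}=v_k+\frac{\eta\tau}n(1+s-u_k-v_k).$$
If $n_1=0$, take the second recursion as the definition of $v_k$. Put $\eta_u=\eta a^2(n_0+n_1)/n$ and $\eta_v=\eta\tau/n$. For large $j$, each of $\eta_u$, $\eta_v$ and $s$ is at most $1/4$.

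We show by induction that $u_t\le s/2$ for all $t$. Suppose this holds up to time $t$. For $k\le t$, the second recursion gives $v_k\ge1-e^{-\eta_vk}$. So $v_k\ge0$, and $v_k\ge2s$ once $k\ge4s/\eta_v$. Since $n_0\ge n_1$,
$$(n_0-n_1)+n_1v_k\ge(n_0+n_1)\min\{v_k,2\}/2 .$$
It follows that $u_{k+1}\le(1-\eta_u)u_k+\eta_us\,\mathbf 1\{k<4s/\eta_v\}$ for $k\le t$. Therefore
$$u_{t+1}\le\eta_us\Big(\frac{4s}{\eta_v}+1\Big)\le s\Big(\frac{4sa^2n}\tau+\frac14\Big)\le\frac s2 ,$$
which completes the induction.

On our event, every GD iterate thus has excess risk at least $2^{-j}(s-u_t)^2\ge2^{-j}s^2/4$. Along this sequence of sample sizes,
$$\mathsf G(n)\ge m_j^{-\beta-o(1)}=n^{-2\beta/(2+\beta)-o(1)} .$$
Hence $\beta(\mathsf G)\le2\beta/(2+\beta)$. ∎
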